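# Importance Sampling for Private Optimization Can Miss the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lets a differentially private mechanism run on a small weighted subset of the data. Fay, Mair and Sjölund (2024) derive sampling probabilities from individual privacy losses and leave formal utility guarantees open. We study which guarantee follows from the privacy and accuracy of the mechanism alone. For every $\epsilon\ge 3$, we construct a linear optimization problem in dimension $n$ and an $\epsilon$-differentially private mechanism with expected excess loss $O(\log n)$ on all integer-weighted inputs. Nevertheless, for $m$ up to a constant fraction of $n$, there is a data set of $n$ points for which every weighted subset of $m$ points has coreset error $\Omega(nm^{-1/\kappa})$. The exponent $\kappa$ exceeds $2$ and grows linearly with $\epsilon$. The same bound holds for the worst-case excess loss of every algorithm run on a Poisson importance sample, and of every $(m/n)$-differentially private mechanism. Conversely, consider a finite problem whose losses are closed under negation and bounded in proportion to a linear privacy profile. If the mechanism has bounded excess loss, sampling in proportion to its profile always yields a coreset at a polynomial rate, and the exponent tends to $2$ as $\epsilon\to0$.

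## 1 Introduction

Private learning on large data sets has to control two costs: the privacy loss of each individual, and the number of points that the algorithm processes. Subsampling affects both, and it adds a sampling error. Coreset constructions typically bound this error by a multiple of $m^{-1/2}$ for a sample of size $m$, using a complexity measure of the particular problem (e.g., Bachem et al., 2018).

Fay et al. (2024) propose a route that does not depend on the problem. They start from a mechanism's *profile*, which specifies the privacy loss of each weighted point, and sample points with a large loss more often. They observe that such points also tend to be the informative ones, and their experiments show good utility. Their privacy-constrained sampler has no accuracy guarantee, however, and they list utility guarantees via coresets as future work.

There is a natural guess for such a guarantee. Suppose that an $\epsilon$-differentially private mechanism minimizes a bounded loss up to an additive error $\Delta$. For the exponential mechanism, $\epsilon\Delta$ is the logarithm of the number of solutions, which also controls the sampling error. More generally, if error $\Delta/\epsilon'$ is achievable at every smaller privacy level $\epsilon'$, then the generalization property of differential privacy gives excess loss $O(\sqrt{\Delta/m})$ per point. One might therefore expect that an accurate private mechanism always certifies the rate $\sqrt{\Delta/m}$.

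We show that this is false, and that the best exponent depends on the privacy parameter. We have two results.

- **A lower bound.** For every $\epsilon\ge3$, we construct a problem that an $\epsilon$-differentially private mechanism solves with $\Delta=O(\log n)$, but whose sampling error per point is $\Omega(m^{-1/\kappa})$ for some $\kappa>2$. We can take $\kappa=5$ at $\epsilon=10$, and $\kappa=(1-o(1))\epsilon/\log4$ for large $\epsilon$. Choosing the subset and its weights with full knowledge of the data does not give a better coreset. Replacing the mechanism by any other algorithm does not help Poisson importance sampling.
- **An upper bound.** For a class of sign-symmetric problems that includes the example, sampling in proportion to a linear profile gives a coreset with relative error $O((\Delta/m)^{1/\kappa_1})$. Here $\kappa_1$ depends only on $\epsilon$, and $\kappa_1\to2$ as $\epsilon\to0$. No bound on the dimension or the number of solutions is needed.

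For these problems, privacy and utility are thus aligned, but the sample size needed for relative error $\alpha$ can be $\alpha^{-\Omega(\epsilon)}$ instead of $\alpha^{-2}$. The example also shows that lowering $\epsilon$ by a constant factor can raise the optimal excess loss from $O(\log n)$ to $\Omega(n^{0.99})$, whatever method is used. It does not contradict the theorems or experiments of Fay et al. It limits what can be proved from a profile and an accuracy bound.

## 2 Preliminaries

We write $\mathcal X$ for the set of data points and $\mathcal Y$ for the set of solutions. Both are finite, and logarithms are natural. A weighted data set is a finite multiset of pairs $(w,x)$ with $w\ge1$ and $x\in\mathcal X$. An ordinary data set has all weights equal to one.

**Personalized Differential Privacy.** A mechanism $M$ has *profile* $\epsilon_M(w,x)$ if adding $(w,x)$ to any input changes the probability of every output by a factor of at most $e^{\epsilon_M(w,x)}$, in either direction. It is $\epsilon$-differentially private ($\epsilon$-DP) if this holds with the factor $e^\epsilon$ for all points of weight one.

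**Importance Sampling.** For a fixed function $q:\mathcal X\to[0,1]$, *Poisson importance sampling* keeps each point $x$ independently with probability $q(x)$ and gives it weight $1/q(x)$. Fay et al. (2024) prove that running $M$ on this sample has individual privacy loss
$$\log\big(1+q(x)(e^{\epsilon_M(1/q(x),x)}-1)\big).$$
Their *privacy-constrained* sampler takes the smallest $q(x)$ for which this is at most a target $\epsilon^\star$.

**Accuracy and Coresets.** For a loss $\ell:\mathcal X\times\mathcal Y\to\mathbb R$, let
$$L_D(y)=\sum_{(w,x)\in D}w\,\ell(x,y),\qquad \operatorname{exc}_D(y)=L_D(y)-\min_{y'}L_D(y').$$
A mechanism is *$\Delta$-accurate* on $D$ if $\mathbb E\operatorname{exc}_D(M(D))\le\Delta$. The *coreset error* of a weighted subset $S$ of $D$ is
$$\operatorname{err}(S,D)=\max_y|L_S(y)-L_D(y)|.$$
We use the elementary inequality
$$\operatorname{exc}_D(y)\le\operatorname{exc}_S(y)+2\operatorname{err}(S,D).\tag{1}$$

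## 3 A Private Problem with a Slow Sampling Rate

Section 3.1 states the lower bound, Section 3.2 describes the construction, and Section 3.3 shows that the bound is tight for this construction. All proofs are in Appendix A.

### 3.1 The lower bound

The exponent is defined through the function $I(\lambda)=\lambda\tanh\lambda-\log\cosh\lambda$. It is even, and on $[0,\infty)$ it increases from $0$ to $\log2$. Let
$$\kappa_0(\epsilon)=\sup_{0<\lambda<\epsilon/2}\ \frac{\log\big(I(\epsilon/2)/I(\lambda)\big)}{\log\coth\lambda}.$$
We check in Appendix A.5 that $\kappa_0(\epsilon)>2$ for $\epsilon\ge3$, that $\kappa_0(10)>5$, and that $\kappa_0(\epsilon)\ge(1-o(1))\epsilon/\log4$ as $\epsilon\to\infty$.

The data points are signed unit vectors, $\mathcal X=\{\pm e_1,\dots,\pm e_n\}\subset\mathbb R^n$. We call an input *regular* if every nonzero coordinate of its weighted sum $z=\sum_{(w,x)}wx$ has absolute value at least one. All integer-weighted inputs are regular. So are all inputs that do not contain both $x$ and $-x$ for any $x$.

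**Theorem 1 (Slow sampling rate).** *Let $2<\kappa<\kappa_0(\epsilon)$. There are constants $c,C>0$, depending only on $\epsilon$ and $\kappa$, such that the following holds for all $n\ge C$. There is a problem on $\mathcal X$ with losses in $[-1,1]$ that are linear in $x$, and a mechanism $M$ with profile $\epsilon_M(w,x)=\epsilon w$ that is $(C\log n)$-accurate on every regular input. Moreover, for every $1\le m\le cn$:*

1. *There is a data set $D$ of $n$ points such that every subset $S$ of at most $m$ points, with arbitrary weights, satisfies*
$$\operatorname{err}(S,D)\ge cn\,m^{-1/\kappa}\qquad\text{and}\qquad\mathbb E\operatorname{exc}_D(M(S))\ge cn\,m^{-1/\kappa}.$$
2. *Let a Poisson importance sampler have expected sample size at most $m$ on every set of $n$ distinct points. Then every algorithm that sees only the sample has expected excess loss at least $cn\,m^{-1/\kappa}$ on some data set of $n$ points.*
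3. *Every $(m/n)$-DP mechanism has expected excess loss at least $cn\,m^{-1/\kappa}$ on some data set of $n$ points.*

The hard data sets contain no opposite points, so $M$ is accurate on each of their weighted subsets. The loss in utility is entirely due to sampling. Part 3 explains why the argument through smaller privacy levels fails: for this problem, the required mechanisms do not exist. Taking $m=cn$ and $\kappa=100$ gives the jump from $O(\log n)$ to $\Omega(n^{0.99})$ mentioned in the introduction.

### 3.2 The construction

By the definition of $\kappa_0$ and continuity, we can choose $0<\lambda_0<\lambda_1<\epsilon/2$ such that
$$a=I(\lambda_0),\qquad b=\frac{I(\lambda_1)}{I(\lambda_0)}>1,\qquad \gamma=\tanh\lambda_0-b^{-1/\kappa}>0.\tag{2}$$
Put $\eta=(\epsilon-2\lambda_1)/4$. For $j=1,\dots,n$, *code $j$* is a list of $N_j=\lceil n^{12}e^{aj}\rceil$ vectors $v_{j,t}\in\{\pm1\}^n$, drawn at random once and then fixed. The solutions are the pairs $(j,t)$, with loss
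$$\ell\big(x,(j,t)\big)=-j^{-1/\kappa}\langle x,v_{j,t}\rangle.$$
A larger code can fit more points, but its rewards are discounted.

**Algorithm 1: The mechanism $M$**

1. Compute the weighted sum $z$, and for each $j$ the values $T_j=\max_t\langle z,v_{j,t}\rangle$ and $G_j=j^{-1/\kappa}T_j$.
2. Draw $j$ with probability proportional to $\exp(\eta G_j)$.
3. Draw $t$ with probability proportional to $\exp\big((\lambda_1+\eta)\langle z,v_{j,t}\rangle\big)$, and output $(j,t)$.

The standard analysis of step 3 gives an error proportional to $\log N_j$, which can be linear in $n$. We obtain a much better bound as follows. Suppose that $z$ is regular and has $r$ nonzero coordinates. Code $r$ already attains a $\tanh\lambda_0$ fraction of the largest possible inner product with $z$. A code with $j>br$ therefore loses because of its discount, even if it fits $z$ perfectly. A code with $j\le br$ is sparse enough that the distribution in step 3 concentrates within $O(\log n)$ of its best word.

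The same competition makes sampling fail. A sample of $m$ points is always best explained by a code of index $O(m)$. It cannot single out a word of a larger code, even when that word fits the full data set perfectly.

### 3.3 Tightness for the construction

**Proposition 2.** *In the problem of Theorem 1, let $D$ have $n$ points and let $\log n\le m\le n$. Let $S$ be a Poisson sample with $q\equiv m/n$, and let $S_1$ be the same sample with unit weights. Then $\mathbb E\operatorname{err}(S,D)$ and $\mathbb E\operatorname{exc}_D(M(S_1))$ are both*
$$O\Big(n\,m^{-1/\kappa}+n\sqrt{\log(n)/m}\Big).$$
*The mechanism $D\mapsto M(S_1)$ is $\big((e^\epsilon-1)m/n\big)$-DP.*

Once $m$ exceeds a sufficiently large power of $\log n$, all three parts of Theorem 1 are thus tight up to constants. In that range, subsampling attains the optimal privacy-utility trade-off among all mechanisms for this problem.

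## 4 Coresets from Privacy Profiles

We now show that a profile does certify a polynomial rate under three assumptions. They refer to a function $s:\mathcal X\to(0,1]$ that measures the importance of each point.

**Assumption 1.** The mechanism has profile $\epsilon_M(w,x)=\epsilon\,s(x)\,w$, and $|\ell(x,y)|\le s(x)$ for all $x,y$.

**Assumption 2.** For some $\Delta\ge1$, the mechanism is $\Delta$-accurate on every multiset of pairs of the form $(1/s(x),x)$.

**Assumption 3.** For each $x$ there is a point $\bar x$ with $s(\bar x)=s(x)$ and $\ell(\bar x,\cdot)=-\ell(x,\cdot)$.

Assumption 3 holds for linear losses on a symmetric domain when $s$ is even. It also holds for the centered classification loss with constant $s$, where $\bar x$ has the opposite label. The problem of Theorem 1 satisfies all three assumptions with $s\equiv1$.

**Theorem 3 (Polynomial sampling rate).** *For every $\epsilon>0$ there are finite numbers $\kappa_1$ and $C$, depending only on $\epsilon$, with the following property. Let Assumptions 1–3 hold, let $D$ be a nonempty data set, and let $S$ be a Poisson importance sample with $q>0$. Then*
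$$\mathbb E\operatorname{err}(S,D)\le C\Big(\frac{\Delta}{m^*}\Big)^{1/\kappa_1}\sum_{x\in D}s(x),\qquad\text{where}\quad m^*=\frac{\sum_{x\in D}s(x)}{\max_{x\in D}s(x)/q(x)}.\tag{3}$$
*One can take $\kappa_1=2+O(\sqrt\epsilon)$ as $\epsilon\to0$, and $\kappa_1=O(\epsilon e^{2\epsilon})$ for $\epsilon\ge1$.*

If $q$ is proportional to $s$, then $m^*$ is the expected sample size $m$. For the privacy-constrained sampler with $\epsilon^\star\ge\epsilon$, the defining equation gives $\epsilon s(x)/q(x)=\log(1+(e^{\epsilon^\star}-1)/q(x))$. Hence
$$m^*\ \ge\ \frac{\epsilon^\star\,m}{\log\big(1+(e^{\epsilon^\star}-1)/\min_{x\in D}q(x)\big)},$$
so that sampler inherits the guarantee with a logarithmic loss in the sample size. By (1), the guarantee transfers to any algorithm that is accurate on the sample.

Let $\kappa(\epsilon)$ be the infimum of the exponents for which (3) holds under Assumptions 1–3, with a constant depending only on $\epsilon$ and the exponent.

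**Corollary 4.** *The exponent $\kappa(\epsilon)$ is finite for all $\epsilon>0$, tends to $2$ as $\epsilon\to0$, and exceeds $2$ for $\epsilon\ge3$. As $\epsilon\to\infty$,*
$$(1-o(1))\frac{\epsilon}{\log4}\le\kappa(\epsilon)\le O(\epsilon e^{2\epsilon}).$$

## 5 Related Work

Amplification by subsampling is analyzed in general by Balle et al. (2018), and for survey designs by Bun et al. (2022). Fay et al. (2024) add importance weights and individual profiles. Blocki et al. (2021) give utility guarantees for subsampled private clustering using the structure of that problem. Räisä et al. (2024) and Miranda-Pascual et al. (2026) show that subsampling worsens the privacy-utility trade-off of particular mechanisms. Our lower bounds also cover arbitrary weighted subsets and arbitrary mechanisms.

The closest work concerns privacy and generalization. Differential privacy bounds the expected generalization gap of a loss in $[0,1]$ by $e^\epsilon-1$, with $\epsilon$ measured for the replacement of one point (Dwork et al., 2015; see also Bassily et al., 2014). This bound does not decrease with the sample size. Wang et al. (2016) relate private learnability to private asymptotic empirical risk minimization, and ask whether it implies uniform convergence. Theorem 3 gives a quantitative implication of this kind under Assumptions 1–3. We know of no earlier example that combines logarithmic private error with a sampling rate polynomially slower than $m^{-1/2}$.

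The concentration of step 3 on the best words is the freezing phenomenon of the random energy model (Derrida, 1981). Our estimates for random codes follow the study of random 0/1 polytopes by Dyer et al. (1992), Bárány and Pór (2001), and Gatzouras et al. (2005). The last two papers prove tail bounds like Lemma 5 within a small multiple of the cube. We need the whole cube and give a direct proof. Algorithm 1 consists of two exponential mechanisms (McSherry and Talwar, 2007). Restricting the candidates before the final selection is also the idea of Chaudhuri et al. (2014).

Part 3 of Theorem 1 uses a packing argument (Hardt and Talwar, 2010). The proof of Theorem 3 uses the output distribution on a fixed input as a reference measure, following Beimel et al. (2013). It combines this with information-based maximal inequalities (Russo and Zou, 2016) and chaining (Asadi et al., 2018).

## 6 Conclusion

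A privacy profile and an accuracy bound do not imply the usual square-root sampling rate. Under Assumptions 1–3 they imply a polynomial rate, whose exponent tends to $2$ for strong privacy and is unbounded for weak privacy.

We have not determined $\kappa(\epsilon)$ exactly. Our bounds for large $\epsilon$ are exponentially far apart, and we do not know whether $\kappa(\epsilon)=2$ for some positive $\epsilon$. The upper bound requires symmetry, so it does not cover $k$-means. Algorithm 1 takes exponential time, and it would be interesting to find an efficient example.

## Appendix

- Section A.1 contains three auxiliary lemmas.
- Sections A.2–A.5 prove Theorem 1, Proposition 2, Theorem 3 and Corollary 4.

## A Proofs

### A.1 Auxiliary lemmas

Let $V$ be uniform on $\{\pm1\}^n$. For $z\in\mathbb R^n$ and $k\ge0$, define
$$\Lambda(\lambda)=\sum_i\log\cosh(\lambda z_i),\qquad Q_z(k)=\inf_{\lambda>0}\frac{k+\Lambda(\lambda)}{\lambda}.$$
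The first lemma reverses the Chernoff bound up to a polynomial factor, uniformly in $z$.

**Lemma 5.** *For $n\ge3$, we have $\Pr[\langle z,V\rangle\ge Q_z(k)]\ge e^{-k}/(32n^9)$.*

*Proof.* By symmetry, assume $z\ge0$. It suffices to prove the bound for every threshold $\theta<Q_z(k)$. Since $\Lambda(\lambda)\le\lambda\|z\|_1$, such a threshold satisfies $\theta<\|z\|_1$.

Let $P_\lambda(v)=2^{-n}e^{\lambda\langle z,v\rangle-\Lambda(\lambda)}$ and $u_i=2\lambda z_i$. Under $P_\lambda$ the coordinates are independent, with $P_\lambda[V_i=-1]\le e^{-u_i}$. Set
$$Y=\lambda(\|z\|_1-\langle z,V\rangle)=\sum_iu_i\mathbf 1\{V_i=-1\},$$
and let $\mu$ be its mean under $P_\lambda$. Because $ue^{-u}\le1$ and $u^2e^{-u}\le1$, the mean and the variance of $Y$ are at most $n$.

Put $B=\log(4n^3)\ge4$. The function $\lambda\mapsto\lambda(\|z\|_1-\theta)-\mu$ is continuous, vanishes at $0$, and tends to infinity. Fix $\lambda>0$ at which it equals $B$. On the event $E=\{|Y-\mu|\le B\}$, we have
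$$\lambda(\langle z,V\rangle-\theta)=B+\mu-Y\in[0,2B].$$
Changing measure and using $\lambda\theta\le k+\Lambda(\lambda)$ gives
$$\Pr[\langle z,V\rangle\ge\theta]\ge e^{\Lambda(\lambda)-\lambda\theta-2B}P_\lambda[E]\ge\frac{e^{-k}}{16n^6}P_\lambda[E].$$

It remains to show $P_\lambda[E]\ge1/(2n^3)$. We may assume $P_\lambda[E]<1/2$. Then the positive and negative parts of $Y-\mu$ both have mean at least $B/4\ge1$. By Cauchy–Schwarz, each of the events $Y>\mu$ and $Y<\mu$ has probability at least $1/n$.

Draw $V,V'$ independently from $P_\lambda$. With probability at least $n^{-2}-2ne^{-B}=1/(2n^2)$, both of the following hold:

- $Y(V)<\mu<Y(V')$;
- $V_i=V_i'=1$ whenever $u_i>B$.

Replace the coordinates of $V$ by those of $V'$ one at a time. On this event, each replacement changes $Y$ by at most $B$, so one of the $n$ resulting vectors lies in $E$. Each of them has law $P_\lambda$. Hence $nP_\lambda[E]\ge1/(2n^2)$. ∎

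Call a solution $(j,t)$ *isolated* if
$$\langle v_{j,t},v_{j',t'}\rangle\le\sqrt{2n(j'+16\log n)}\qquad\text{for all }(j',t')\ne(j,t).$$

**Lemma 6.** *For all sufficiently large $n$, the codes can be chosen so that, for every $j$ and every closed halfspace $H$:*

*(a) at most $2N_j\Pr[V\in H]+n^3$ words of code $j$ lie in $H$;*

*(b) if $N_j\Pr[V\in H]\ge n^3/32$, at least one word of code $j$ lies in $H$;*

*(c) at least half of the solutions in code $j$ are isolated.*

*Proof.* Draw all words independently and uniformly. For fixed $j$ and $H$, the number $X$ of words in $H$ is binomial with mean $\mu=N_j\Pr[V\in H]$. Since $\mathbb Ee^X\le e^{(e-1)\mu}$, property (a) fails with probability at most $e^{-n^3}$. Property (b) fails with probability at most $e^{-n^3/32}$. Halfspaces have VC dimension $n+1$, so by Sauer's lemma they cut out at most $2^{(n+1)^2}$ subsets of the cube. By a union bound, (a) and (b) hold for all $j$ and $H$ with probability $1-o(1)$.

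As $a<1$, we have $\log N_{j'}\le j'+13\log n$. By Hoeffding's inequality, a fixed solution fails to be isolated with probability at most
$$\sum_{j'}N_{j'}e^{-j'-16\log n}\le n^{-2}.$$
By Markov's inequality and a union bound over $j$, property (c) fails with probability at most $2/n$. ∎

For the last lemma, call a random vector $Z\in\mathbb R^{\mathcal X}$ a *fluctuation of size $\nu$* if $Z$ or $-Z$ equals $\sum_i(X_i-\mathbb EX_i)$. Here the $X_i$ are finitely many independent nonnegative vectors with $\|X_i\|_1\le1$ and $\sum_i\mathbb E\|X_i\|_1=\nu$. Note that $\mathbb E\|Z\|_1\le2\nu$.

**Lemma 7.** *Let $Z$ be a fluctuation of size $\nu$, and let $(f_y)$ be a finite family of vectors with $\|f_y\|_\infty\le\rho$. Let $\pi$ be a fixed distribution on the indices. If a distribution $P$, possibly depending on $Z$, satisfies $P\le e^{k}\pi$ for some $k>0$, then*
$$\mathbb E\sum_yP(y)\langle Z,f_y\rangle\le2\rho\sqrt{k\nu}.$$

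*Proof.* If $k>\nu$, use $\mathbb E\|Z\|_1\le2\nu$. Otherwise, let $\lambda=\rho^{-1}\sqrt{k/\nu}\le1/\rho$. For $|\xi|\le1$ we have $e^\xi\le1+\xi+\xi^2$, and thus $\mathbb Ee^{\xi-\mathbb E\xi}\le e^{\mathbb E\xi^2}$. Applying this to $\xi=\pm\lambda\langle X_i,f_y\rangle$ gives $\mathbb Ee^{\lambda\langle Z,f_y\rangle}\le e^{\lambda^2\rho^2\nu}=e^k$. By Jensen's inequality,
$$\exp\Big(\lambda\,\mathbb E\sum_yP(y)\langle Z,f_y\rangle\Big)\le e^k\sum_y\pi(y)\,\mathbb Ee^{\lambda\langle Z,f_y\rangle}\le e^{2k}.$$
Take logarithms and divide by $\lambda$. ∎

### A.2 Theorem 1

Fix codes as in Lemma 6.

**Privacy.** Adding $(w,x)$ changes every $G_j$ and every $\langle z,v_{j,t}\rangle$ by at most $w$. The probabilities in step 2 therefore change by a factor of at most $e^{2\eta w}$, and those in step 3 by at most $e^{2(\lambda_1+\eta)w}$. The product of these factors is $e^{\epsilon w}$.

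**Large codes lose.** Let $z$ be any vector with exactly $r\ge1$ nonzero coordinates. Lemmas 5 and 6(b) give
$$T_j\ge Q_z(aj)\qquad\text{for all }j.\tag{4}$$
The tangent to $\log\cosh$ at $\lambda_0$ gives $\log\cosh u\ge|u|\tanh\lambda_0-a$ for all real $u$. Summing over the nonzero coordinates shows $Q_z(ar)\ge\|z\|_1\tanh\lambda_0$. Hence $G_r\ge r^{-1/\kappa}\|z\|_1\tanh\lambda_0$. Since always $T_j\le\|z\|_1$, condition (2) yields
$$G_r-G_j\ge\gamma\,r^{-1/\kappa}\|z\|_1>0\qquad\text{for all }j>br.\tag{5}$$

**Small codes are optimized accurately.** Suppose now that the input is regular and $j\le br$. Define
$$W(\lambda)=\sum_te^{\lambda(\langle z,v_{j,t}\rangle-T_j)}\ge1.$$
We claim that $W(\lambda_1)\le n^{13}$.

Regularity gives $\sum_iI(\lambda_1z_i)\ge rI(\lambda_1)=abr\ge aj$. So there is $\lambda\in(0,\lambda_1]$ with $\sum_iI(\lambda z_i)=aj$. This $\lambda$ attains the infimum in $Q_z(aj)$, because the derivative of the quotient has the sign of the increasing function $\sum_iI(\lambda z_i)-aj$. By (4), it follows that $\Lambda(\lambda)-\lambda T_j\le-aj$.

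Write each term of $W(\lambda_1)$ as the integral over $u\in(0,1]$ of the indicator that the term is at least $u$. Each level set is a halfspace, so Lemma 6(a) gives
$$
\begin{aligned}
W(\lambda_1)&\le n^3+2N_j\,\mathbb E\min\{1,e^{\lambda_1(\langle z,V\rangle-T_j)}\}\\
&\le n^3+2N_j\,e^{\Lambda(\lambda)-\lambda T_j}\\
&\le n^3+4n^{12}\le n^{13}.
\end{aligned}
$$
The second line uses $\min\{1,e^{\lambda_1u}\}\le e^{\lambda u}$ for all real $u$. For the index $t$ drawn in step 3, Jensen's inequality now gives
$$\exp\big(\eta\,\mathbb E[T_j-\langle z,v_{j,t}\rangle]\big)\le\frac{W(\lambda_1)}{W(\lambda_1+\eta)}\le n^{13}.\tag{6}$$

**Accuracy.** If $z=0$, every solution is optimal. Otherwise, let $G=\max_jG_j$. The excess loss of the output is
$$(G-G_j)+j^{-1/\kappa}\big(T_j-\langle z,v_{j,t}\rangle\big).$$
For the first term, $\mathbb Ee^{\eta(G-G_j)}\le n$ implies $\mathbb E[G-G_j]\le\eta^{-1}\log n$. If $j\le br$, the second term has conditional expectation at most $13\eta^{-1}\log n$ by (6). If $j>br$, it is at most $2r^{-1/\kappa}\|z\|_1\le(2/\gamma)(G-G_j)$ by (5). The expected excess loss is therefore at most $(14+2/\gamma)\eta^{-1}\log n$.

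**Hard data sets.** Let $1\le m\le a4^{-\kappa}n/5$ and $J=\lceil4m/a\rceil$. Then $J\le5m/a\le4^{-\kappa}n$. Also $J>bm$, because $ab<\log2$. For each isolated solution $(J,t)$, let
$$D_t=\{(v_{J,t})_i\,e_i:1\le i\le n\}.$$
The sum of this data set is $v_{J,t}$, so $(J,t)$ has loss $-nJ^{-1/\kappa}\le-4n^{1-1/\kappa}$. Every other solution $(j,t')$ has loss at least
$$-j^{-1/\kappa}\sqrt{2n(j+16\log n)}\ \ge\ -\sqrt2\,n^{1-1/\kappa}-\sqrt{32n\log n}\ \ge\ -2n^{1-1/\kappa}$$
for large $n$, where we used $\kappa>2$. Thus every solution other than $(J,t)$ has excess loss on $D_t$ at least
$$\Gamma:=\tfrac12nJ^{-1/\kappa}\ge\tfrac12(a/5)^{1/\kappa}\,n\,m^{-1/\kappa}.$$
By Lemma 6(c), the number of these data sets is at least $N_J/2\ge4e^{4m}$.

**Part 1.** Fix any $D_t$ and a weighted subset $S$ with $1\le r\le m$ points. Since $J>br$, inequality (5) gives $G_r>G_J$. Hence no minimizer of $L_S$ equals $(J,t)$, and (1) gives $\operatorname{err}(S,D_t)\ge\Gamma/2$. Moreover, step 2 selects $J$ with probability at most $1/2$, so the expected excess loss of $M(S)$ is at least $\Gamma/2$. If $S$ is empty, the coreset error is at least $2\Gamma$ and step 2 is uniform, so both conclusions still hold.

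**Part 2.** The set $\mathcal X$ is the union of two sets of $n$ points, so $\sum_{x\in\mathcal X}q(x)\le2m$. Let $P_t$ be the law of the sampled subset of $D_t$, which determines the weights. Let $P_0$ be the law of the set that contains each $x\in\mathcal X$ independently with probability $q(x)/2$. Using $1-u/2\ge e^{-u}$ on $[0,1]$, we get
$$P_t(S)\le\prod_{x\in S}q(x)\le2^{|S|}e^{2m}P_0(S)\le e^{4m}P_0(S)\qquad\text{whenever }|S|\le2m.$$
For any algorithm $\mathcal A$, it follows that
$$\sum_t\Pr_{S\sim P_t}\big[\mathcal A(S)=(J,t),\ |S|\le2m\big]\le e^{4m}.$$
Some term of this sum is at most $1/4$. By Markov's inequality, $|S|>2m$ has probability at most $1/2$. On the corresponding data set, $\mathcal A$ misses $(J,t)$ with probability at least $1/4$, so its expected excess loss is at least $\Gamma/4$.

**Part 3.** If $\mathcal A$ is $(m/n)$-DP, then adding the $n$ points one at a time gives
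$$\Pr[\mathcal A(D_t)=(J,t)]\le e^m\Pr[\mathcal A(\emptyset)=(J,t)].$$
These probabilities sum to at most $e^m$, so one of them is at most $1/4$. The expected excess loss on that data set is at least $3\Gamma/4$. ∎

### A.3 Proposition 2

The privacy claim follows from the amplification formula in Section 2, applied to the mechanism that resets all weights to one before running $M$.

Let $Z$ be the vector of counts of the sampled points minus its mean. It is a fluctuation of size $m$, and
$$\operatorname{err}(S,D)=\frac nm\max_y|\langle Z,\ell(\cdot,y)\rangle|.$$
Codes with $j>m$ contribute at most $m^{-1/\kappa}\mathbb E\|Z\|_1\le2m^{1-1/\kappa}$ to the expected maximum.

For each $i\ge0$ with $2^i\le m$, consider the codes with $2^i\le j<2^{i+1}$. Their loss vectors, together with the negatives, number at most $\exp(2^{i+1}+15\log n)$ and are bounded by $2^{-i/\kappa}$. Lemma 7 with uniform $\pi$ bounds their contribution by
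$$2\cdot2^{-i/\kappa}\sqrt{m(2^{i+1}+15\log n)}.$$
Since $\kappa>2$, these terms sum to $O(m^{1-1/\kappa}+\sqrt{m\log n})$. This proves the bound on the coreset error.

Finally, $S_1$ is regular and $\operatorname{exc}_S=(n/m)\operatorname{exc}_{S_1}$. By (1), the expected excess loss is at most $C(n/m)\log n+2\,\mathbb E\operatorname{err}(S,D)$. The first term is at most $Cn\sqrt{\log(n)/m}$ because $m\ge\log n$. ∎

### A.4 Theorem 3

Let $g_y(x)=-\ell(x,y)/s(x)\in[-1,1]$ and $h(z)=\max_y\langle z,g_y\rangle$. We identify a multiset of pairs $(1/s(x),x)$ with its vector of counts $A\in\mathbb N^{\mathcal X}$. On such inputs, adding one pair has privacy loss at most $\epsilon$, and
$$\mathbb E\langle A,g_{M(A)}\rangle\ge h(A)-\Delta.$$

Let $\pi$ be the law of $M(\emptyset)$. For integers $k\ge1$, define the increasing compact convex sets
$$\mathcal K_k=\Big\{\sum_yP(y)g_y:\ P\text{ a distribution with }P\le e^{\epsilon k}\pi\Big\}.$$
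Put
$$h_k(z)=\max_{g\in\mathcal K_k}\langle z,g\rangle,\qquad\delta_k=\max_p\,[h(p)-h_k(p)]\in[0,2],$$
where $p$ ranges over distributions on $\mathcal X$. We show that $\delta_k$ decays polynomially and deduce the theorem from this.

**Approximation.** By the minimax theorem, for each $y$,
$$\min_{g\in\mathcal K_k}\max_p\langle p,g_y-g\rangle=\max_p\,[\langle p,g_y\rangle-h_k(p)]\le\delta_k.$$
So some $\bar g_y\in\mathcal K_k$ satisfies $g_y-\bar g_y\le\delta_k$ pointwise. By Assumption 3, both functions change sign when $x$ is replaced by $\bar x$. Hence
$$\|g_y-\bar g_y\|_\infty\le\delta_k.\tag{7}$$

**Chaining.** Let $Z$ be a fluctuation of size $\nu$. Lemma 7 gives $\mathbb Eh_1(Z)\le2\sqrt{\epsilon\nu}$. In the mixture attaining $h_{2k}(Z)$, split each $g_y$ into $\bar g_y\in\mathcal K_k$ and a remainder. By (7) and Lemma 7,
$$\mathbb Eh_{2k}(Z)\le\mathbb Eh_k(Z)+2\delta_k\sqrt{2\epsilon k\nu}.$$

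Let $k$ be a power of two and $0<\beta<1/2$. Suppose that $\delta_{k'}\le B(\Delta/k')^\beta$ for all powers of two $k'<k$. Summing the geometric series and using $2^u-1\ge u\log2$, we obtain
$$\frac{\mathbb Eh_k(Z)}{\nu}\le2\sqrt{\frac\epsilon\nu}+\frac{5\sqrt\epsilon}{1/2-\beta}\,B\Big(\frac\Delta k\Big)^\beta\sqrt{\frac k\nu}.\tag{8}$$

**Contraction.** Let $k\le\nu$ be positive integers, put $\sigma=e^{-2\epsilon}$, and fix a distribution $p$. Draw $\nu$ independent points from $p$, with counts $A$. Let $\hat p=A/\nu$ and $y=M(A)$. Define
$$d=h(p)-h_k(p),\qquad e_0=h(p)-\mathbb E\langle p,g_y\rangle,\qquad\Phi=\mathbb Eh_k(\hat p-p).$$
The law of $y$ is at most $e^{\epsilon\nu}\pi$, so $\mathbb Eg_y\in\mathcal K_\nu$. Since also $\mathcal K_k\subseteq\mathcal K_\nu$,
$$h(p)-h_\nu(p)\le\min\{e_0,d\}.\tag{9}$$

By (7), the vector $f_y=\bar g_y+\delta_k\mathbf 1-g_y$ is nonnegative. Replacing one sampled point by an independent copy has privacy loss at most $2\epsilon$. Therefore $\mathbb E\langle\hat p,f_y\rangle\ge\sigma\,\mathbb E\langle p,f_y\rangle$. Also, $\bar g_y\in\mathcal K_k$ gives $\mathbb E\langle p,f_y\rangle\le\delta_k-d+e_0$. Using accuracy and $\mathbb Eh(\hat p)\ge h(p)$, we get
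$$
\begin{aligned}
e_0&\le\Delta/\nu+\mathbb E\langle\hat p-p,g_y\rangle\\
&=\Delta/\nu+\mathbb E\langle\hat p-p,\bar g_y\rangle+\mathbb E\langle p-\hat p,f_y\rangle\\
&\le\Delta/\nu+\Phi+(1-\sigma)(\delta_k-d+e_0).
\end{aligned}
$$
Rearranging gives an upper bound on $\sigma e_0+(1-\sigma)d$. With (9), it yields
$$h(p)-h_\nu(p)\le(1-\sigma)\delta_k+\Delta/\nu+\Phi.\tag{10}$$
The vector $\nu(\hat p-p)$ is a fluctuation of size $\nu$, so (8) applies to $\Phi$.

**Induction.** Suppose that $0<\beta<1/2$ and a power of two $R\ge2$ satisfy
$$\vartheta:=(1-\sigma)R^\beta+\frac{5\sqrt\epsilon}{1/2-\beta}R^{\beta-1/2}<1.$$
Set $B=\max\{2R^\beta,\ (1+2\sqrt\epsilon)/(1-\vartheta)\}$. We claim that
$$\delta_\nu\le B(\Delta/\nu)^\beta\qquad\text{for all powers of two }\nu.\tag{11}$$
For $\nu\le R\Delta$, this follows from $\delta_\nu\le2$. For larger $\nu$, apply (8) and (10) with $k=\nu/R$ and maximize over $p$. The induction hypothesis gives
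$$\delta_\nu\le\vartheta B(\Delta/\nu)^\beta+\Delta/\nu+2\sqrt{\epsilon/\nu}\le(\vartheta B+1+2\sqrt\epsilon)(\Delta/\nu)^\beta\le B(\Delta/\nu)^\beta.$$

Suitable parameters exist for every $\epsilon$:

- If $\epsilon\le1/1600$, take $R=2$ and $\beta=1/2-10\sqrt\epsilon$. Then $\vartheta\le2\sqrt2\,\epsilon+1/2<1$.
- Otherwise, let $R$ be the smallest power of two that is at least $(2+80\sqrt\epsilon/\sigma)^2$, and take $\beta=\sigma/(4\log R)\le1/4$. Then $\vartheta\le e^{\sigma/4}(1-3\sigma/4)<1$.

In both cases, $\kappa_1=1/\beta$ has the stated size.

**The sample.** Let $\tau=\max_{x\in D}s(x)/q(x)$. For each point $x$ of $D$, let $X_x$ be zero if $x$ is not sampled. If it is sampled, let $X_x$ be $s(x)/(\tau q(x))$ times the unit vector of $x$ in $\mathbb R^{\mathcal X}$. Then $Z=\sum_x(X_x-\mathbb EX_x)$ is a fluctuation of size $m^*$, and
$$\operatorname{err}(S,D)=\tau\max_y|\langle Z,g_y\rangle|,\qquad\tau m^*=\sum_{x\in D}s(x).$$
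If $m^*<\Delta$, then (3) follows from $\mathbb E\|Z\|_1\le2m^*$. Otherwise, let $k$ be the largest power of two not exceeding $m^*$, and fix any $g_0\in\mathcal K_k$. By (7),
$$\max_y|\langle Z,g_y\rangle|\le\delta_k\|Z\|_1+h_k(Z)+h_k(-Z)+|\langle Z,g_0\rangle|.$$
The variance of $\langle Z,g_0\rangle$ is at most $m^*$. By (8) and (11), the right-hand side therefore has expectation at most $Cm^*(\Delta/m^*)^\beta$, with $C$ depending only on $\epsilon$. Multiplying by $\tau$ proves (3). ∎

### A.5 Corollary 4

The upper bounds follow from Theorem 3. We always have $\kappa(\epsilon)\ge2$. Indeed, take a problem with a single solution and losses $\pm1$. It satisfies the assumptions with $\Delta=1$, and sampling $n$ points at rate $1/2$ has expected error of order $\sqrt n$.

Now let $2<\kappa<\kappa_0(\epsilon)$. Apply part 1 of Theorem 1 with $m=cn$, and sample with $q\equiv c/2$. With probability at least $1/2$, the sample has at most $cn$ points. Its expected coreset error is thus $\Omega(n^{1-1/\kappa})$. If (3) held with an exponent $\kappa'<\kappa$, this error would be $O(n(\log(n)/n)^{1/\kappa'})$, a contradiction for large $n$. Hence $\kappa(\epsilon)\ge\kappa_0(\epsilon)$ whenever $\kappa_0(\epsilon)>2$.

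It remains to evaluate $\kappa_0$.

- The inequality $\kappa_0(\epsilon)>2$ holds if $I(\lambda)\coth^2\lambda<I(\epsilon/2)$ for some $0<\lambda<\epsilon/2$. The left side tends to $1/2$ as $\lambda\to0$, and $I(3/2)=0.5022\ldots$ This covers all $\epsilon\ge3$.
- For $\epsilon=10$, the choice $\lambda=3.5$ gives a ratio of about $5.4$.
- As $\lambda\to\infty$, we have $\log2-I(\lambda)\sim2\lambda e^{-2\lambda}$ and $\log\coth\lambda\sim2e^{-2\lambda}$. The choice $\lambda=\epsilon/2-\log\epsilon$ therefore gives $\kappa_0(\epsilon)\ge(1-o(1))\epsilon/\log4$. ∎
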